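# How much asymmetry can personalized incentives tolerate in nonmonotone games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-layer incentive scheme of Fabiani, Simonetto and Goulart steers a quadratic, nonmonotone game to equilibrium when the agents interact symmetrically. We ask how large the skew-symmetric part of the game matrix can be before the scheme fails for some shared constraints. Let $\lambda_1\le\lambda_2\le\lambda_3$ be the smallest eigenvalues of the symmetric part, with $\lambda_1+\lambda_2<0$. If $\lambda_2\le0$, an arbitrarily small asymmetry can prevent convergence. If $\lambda_2>0$, there are two different thresholds, which we determine up to absolute constants. With exact pseudo-gradients the threshold is of order $\lambda_2$, however nonmonotone the game is. With estimated pseudo-gradients it is of order $\lambda_2\min\{1,\sqrt{\lambda_3/|\lambda_1|}\}$.

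## I. Introduction

Models of markets, congestion and coordination often assume that any two agents affect each other's costs in the same way. This symmetry provides a potential function, which can replace monotonicity in a convergence proof. In [1], and later in [2], it allows a coordinator to steer a nonmonotone generalized Nash equilibrium problem (GNEP) through personalized incentives. Two guarantees hold for any convex constraints: i) with exact pseudo-gradients the fixed point residual vanishes, and ii) with estimated ones its average is controlled by the estimation error.

Interactions are rarely exactly symmetric, however, and the available theory does not say what then survives. For near-potential games, convergence is known to approximate equilibria, with an accuracy limited by the distance from a potential game [3], [4]. Exact convergence results for nonmonotone problems use inverse Lipschitz, cohypomonotonicity or weak Minty conditions [5]–[7], which fail in simple coordination games. Bendixson-type criteria for smooth flows [8], [9] require, in the Euclidean metric, $\lambda_1+\lambda_2>0$.

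In this paper we consider the opposite case, $\lambda_1+\lambda_2<0$ (§II), and attach an *asymmetry margin* to each guarantee (§III). Our main results (§IV) locate both margins for every symmetric part of dimension at least four:

| | exact pseudo-gradients | estimated pseudo-gradients |
|---|---|---|
| $\lambda_2\le0$ | $0$ | $0$ |
| $\lambda_2>0$ | between $\lambda_2/800$ and $\lambda_2$ | between $m/12$ and $120\,m$ |

Here $m=\lambda_2\min\{1,\sqrt{\lambda_3/|\lambda_1|}\}$. Thus, with a single nonpositive eigenvalue, the scheme still approaches exact equilibria after symmetry is lost. Moreover, the ratio of the two margins can be arbitrarily large. To our knowledge, neither margin has been studied before. Two examples close the paper (§V).

Some of the tools are borrowed. Lemma 3 glues functions in the manner of Whitney. The curve in Proposition 1 is a Lyapunov–Schmidt reduction, similar to the one-parameter families used for rank-one games [10]. Proposition 2 realizes a prescribed cycle by convex interpolation, as in [11].

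*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$ for $P\succ0$.

## II. Problem setup

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ and has cost
$$J_i(x)=\tfrac12x_i^\top Q_ix_i+\Big(\sum_{j\ne i}C_{i,j}x_j+q_i\Big)^\top x_i,\qquad Q_i=Q_i^\top .$$
The feasible set $\Omega=\{x\in\prod_i\mathcal X_i: Ax\le b\}\subset\mathbb R^n$ is nonempty. Unlike [1], we impose no relation between $C_{i,j}$ and $C_{j,i}$. The pseudo-gradient is
$$G(x)=Qx+q,\qquad Q=S+K,\qquad S=S^\top,\quad K=-K^\top .$$

**Definition 1.** A point $x\in\Omega$ is a *variational equilibrium* (v-GNE) if $(y-x)^\top G(x)\ge0$ for all $y\in\Omega$. □

For $K=0$ these are the stationary points targeted in [1]. They are generalized Nash equilibria whenever every $Q_i\succeq0$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S$, with orthonormal eigenvectors $e_1,\dots,e_n$.

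**Standing Assumption 1.** $\lambda_1+\lambda_2<0$. □

We write $\ell=-\lambda_1>0$, $\mu=\lambda_2<\ell$ and $\kappa=\|K\|$. We also set $D=\operatorname{diam}\Omega$ and $G_{\max}=\max_\Omega\|G\|$, and call $e_1^\top x$ the *level* of $x$. Our positive results hold for all block sizes $n_i$. Our counterexamples use scalar agents, for which every skew-symmetric $K$ and every polytope $\Omega$ can occur.

Let $\theta(x)=\frac12x^\top Sx+q^\top x$. In place of a potential difference we use the line integral of $G$ along the segment from $x$ to $y=x+d$:
$$W(x,y)=d^\top G(x)+\tfrac12d^\top Sd=\theta(y)-\theta(x)+y^\top Kx. \tag{1}$$

## III. The two-layer procedure without symmetry

### A. The iteration

A tuning $(c,\xi)$ is *admissible* if $c\ge2\ell$ and $0\le\xi<1/c$, as in [1]. Set $\gamma=c\xi$ and $\alpha=1-\gamma\in(0,1]$. Starting from $x_0\in\Omega$, at round $t$ the coordinator holds an estimate $\hat G_t=G(x_{t-1})+\epsilon_t$. It adds the incentive $\frac c2\|x_i-x_{i,t-1}-\xi\hat G_{i,t}\|^2$ to $J_i$. Since
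$$H_\tau:=cI+\tau S\succeq\tfrac c2I\succeq\ell I\qquad\text{for all }\tau\in[0,1], \tag{2}$$
the extended game is strongly monotone for every $K$. The agents return its unique v-GNE $x_t$. With the residual $\Delta_t=x_t-x_{t-1}$, this point is characterized by
$$(y-x_t)^\top(G(x_t)-r_t)\ge0\ \ \forall y\in\Omega,\qquad r_t:=-\tfrac1\alpha\big[(cI+\gamma Q)\Delta_t-\gamma\epsilon_t\big]. \tag{3}$$
Taking $y=x_{t-1}$ and using (1) gives
$$\alpha W(x_{t-1},x_t)\le-\|\Delta_t\|^2_{H_{(1+\gamma)/2}}+\gamma\,\epsilon_t^\top\Delta_t. \tag{4}$$

### B. Asymmetry margins

For given $Q$ and tuning, we state the two guarantees of [1] as follows.

**(P)** For all $q,\Omega,x_0$, if $\epsilon_t\equiv0$ then $\Delta_t\to0$. By (3), every limit point is then a v-GNE.

**(I)** There is $C<\infty$ such that, for all $q,\Omega,x_0$ and all errors,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|\Delta_t\|\le C\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\|\epsilon_t\|^2\Big)^{1/2}.$$

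For $K=0$ the left side of (4) telescopes, and both guarantees follow.

**Definition 2.** The margin $\kappa_{\rm P}(S)$ is the supremum of all $k\ge0$ such that (P) holds for every $K$ with $\|K\|\le k$ and every admissible tuning. The margin $\kappa_{\rm I}(S)$ is defined in the same way from (I). □

## IV. Main results

### A. Exact pseudo-gradients

Throughout this subsection $\epsilon_t\equiv0$. We begin with an obstruction that no tuning removes.

**Lemma 1.** Let $U\in\mathbb R^{n\times2}$ have orthonormal columns. Suppose that $B=U^\top QU$ is not symmetric and that both its eigenvalues satisfy $|\lambda+\ell|<\ell$. Then, for $q=0$, there is a polygon $\Omega$ whose only v-GNE is $0$, and on which $\inf_t\|\Delta_t\|>0$ for every admissible tuning and every $x_0\ne0$. □

*Proof.* Since $\det B>0$, we can write $B=PR$ with $P\succ0$ and $R$ a rotation. As $B$ is not symmetric, $R\ne\pm I$, so $R$ has no real eigenvalue.

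Consider the variational inequality of $y\mapsto By$ on the ellipse $\{y^\top Py\le1\}$. A nonzero solution would lie on the boundary and satisfy $By=-\tau Py$ for a real $\tau$. This means $Ry=-\tau y$, which is impossible. Hence $0$ is also the only solution on a sufficiently close inscribed polygon $\mathcal P$, since otherwise boundary solutions would accumulate at a nonzero solution on the ellipse.

Take $\Omega=U\mathcal P$. In the coordinates $x=Uy$, iteration (3) is a continuous map $\mathcal T:\mathcal P\to\mathcal P$ whose only fixed point is $0$. Near $0$ it equals $M=(cI+B)^{-1}(cI+\gamma B)$. Each eigenvalue of $B$ satisfies $|\lambda|^2<-2\ell\operatorname{Re}\lambda\le-c\operatorname{Re}\lambda$, so
$$|c+\gamma\lambda|^2-|c+\lambda|^2=\alpha\big(-2c\operatorname{Re}\lambda-(1+\gamma)|\lambda|^2\big)>0 .$$
Thus $M$ expands some norm. Moreover, $\mathcal Ty=0$ forces $My=0$ and hence $y=0$. Nonzero orbits therefore stay a positive distance from $0$, and compactness bounds $\|\mathcal Ty-y\|$ from below along each of them. ∎

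The positive result rests on two lemmas. The first says that the iteration descends steeply at a point whenever a distant point of the same level lies no higher, as measured by $W$.

**Lemma 2.** Let $\mu>0$, $\kappa\le\mu/4$ and $\Delta_t\ne0$. For $x\in[x_{t-1},x_t]$, define the slope $\sigma=-G(x)^\top\Delta_t/\|\Delta_t\|$. Then $\sigma\ge\mu\|\Delta_t\|$, and every $y\in\Omega$ at the level of $x$ satisfies
$$\mu^2\|y-x\|^2\le4\mu W(x,y)+20\sigma^2. \tag{5}$$
□

*Proof.* Write $\Delta=\Delta_t$, $x=x_t-a\Delta$ with $a\in[0,1]$, $\tau=\gamma+\alpha a$ and $H=H_\tau$. Set
$$v:=\alpha(G(x_t)-r_t)=\alpha G(x)+(H+\tau K)\Delta .$$
By (3), $0\ge\Delta^\top v=\|\Delta\|_H^2-\alpha\sigma\|\Delta\|$. Together with (2), this yields
$$\|\Delta\|\le2\alpha\sigma/c\le\alpha\sigma/\mu,\qquad \|\Delta\|_H\le\alpha\sigma\sqrt{2/c}.$$

Let $d=y-x$. Since $d\perp e_1$, the number $w=(\mu\,d^\top Sd)^{1/2}$ satisfies $w\ge\mu\|d\|$ and $\|d\|_H^2\le3cw^2/(2\mu^2)$. Again by (3), $d^\top v\ge a\Delta^\top v\ge-\alpha\sigma\|\Delta\|$. Consequently
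$$d^\top G(x)\ge-\sigma\|\Delta\|-\tfrac1\alpha\big(\|d\|_H\|\Delta\|_H+\kappa\|d\|\|\Delta\|\big)\ge-\tfrac1\mu\big(\sigma^2+(\sqrt3+\tfrac14)\sigma w\big).$$
By (1), $\mu W(x,y)\ge\frac12w^2-2\sigma w-\sigma^2\ge\frac14w^2-5\sigma^2$, which gives (5). ∎

The second lemma builds an approximate potential on any closed polygonal curve. Its error at a point depends only on the width of the curve at that level, however long or winding the curve is.

**Lemma 3.** Let $\Sigma$ be a closed polygonal curve, possibly self-intersecting, and let $\varepsilon>0$. For $x\in\Sigma$, let $\varrho(x)$ be the largest distance from $x$ to a point of $\Sigma$ at the same level. There is a continuous $\Phi:\Sigma\to\mathbb R$, piecewise $C^1$ along each edge, such that:

i) along an edge with unit tangent $v$, the derivative of $\Phi$ at $x$ differs from $v^\top G(x)$ by at most $80\kappa(\varrho(x)+\varepsilon)$;

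ii) if $x,y\in\Sigma$ have the same level, then $|\Phi(y)-\Phi(x)-W(x,y)|\le80\kappa(\varrho(x)+\varepsilon)\|y-x\|$. □

*Proof.* Choose a finite grid of the levels attained by $\Sigma$ that contains the levels of all vertices. Take it so fine that each edge has length at most $\varepsilon$ strictly between consecutive grid levels. List in increasing order the cells $\Sigma_1,\dots,\Sigma_J$. These are, alternately, the part of $\Sigma$ at a grid level and the closure of the part strictly between two consecutive grid levels.

For $x\in\Sigma_j$ let $\varrho_j(x)=\max_{y\in\Sigma_j}\|y-x\|$. Every segment in a cell of the second kind meets all levels of that cell. Hence $\varrho_j\le\varrho+\varepsilon$.

*Centers, chosen forward.* Take any $p_1\in\Sigma_1$. If $\|x-p_{j-1}\|\le9\varrho_j(x)$ for all $x\in\Sigma_j$, set $p_j=p_{j-1}$. Otherwise let $p_j\in\Sigma_j$ be a point violating this inequality. In both cases
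$$\|x-p_j\|\le9\varrho_j(x)\qquad\text{for all }x\in\Sigma_j. \tag{6}$$
In the second case, $\Sigma_j$ lies within distance $\delta/9$ of $p_j$, where $\delta=\|p_j-p_{j-1}\|>0$.

*Functions, chosen backward.* We construct $\Lambda_j\in C^1(\mathbb R^n)$ such that
$$\|\nabla\Lambda_j(x)-Kx\|\le8\kappa\|x-p_j\|\ \text{ on }\mathbb R^n,\qquad\Lambda_{j-1}=\Lambda_j\ \text{ on }\Sigma_j. \tag{7}$$
Start with $\Lambda_J(x)=x^\top Kp_J$. If $p_{j-1}=p_j$, keep $\Lambda_{j-1}=\Lambda_j$.

Otherwise take a $C^1$ cutoff $\chi$ with values in $[0,1]$ and $\|\nabla\chi\|\le8/\delta$, equal to $1$ within distance $\delta/9$ of $p_j$ and to $0$ beyond distance $\delta/4$. Set
$$\Lambda_{j-1}=\chi\Lambda_j+(1-\chi)L,\qquad L(x)=\Lambda_j(p_j)+(x-p_j)^\top Kp_{j-1}.$$
The gradient bound is clear where $\|x-p_j\|>\delta/4$. Where $\|x-p_j\|\le\delta/4$, integration from $p_j$ and skew-symmetry give
$$|\Lambda_j(x)-L(x)|\le4\kappa\|x-p_j\|^2+\kappa\delta\|x-p_j\|\le\kappa\delta^2/2 .$$
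On this ball, both $\|\nabla\Lambda_j-Kx\|$ and $\|\nabla L-Kx\|$ are at most $2\kappa\delta$. Hence
$$\|\nabla\Lambda_{j-1}(x)-Kx\|\le2\kappa\delta+4\kappa\delta\le8\kappa\|x-p_{j-1}\|,$$
which proves (7).

The cells containing a given point have consecutive indices. Therefore $\Phi=\theta+\Lambda_j$ on $\Sigma_j$ defines a continuous function on $\Sigma$. Claim i) follows from (6) and (7). For ii), two points of equal level share a cell $\Sigma_j$. By (6), the segment joining them stays within $10(\varrho(x)+\varepsilon)$ of $p_j$, and we integrate (7) along it. ∎

**Theorem 1.** The following statements hold.

i) If $\mu>0$ and $\kappa\le\mu/800$, then (P) holds for every admissible tuning. More precisely,
$$\|\Delta_j\|^2\le(10G_{\max}/\mu+2D)\,\|x_j-x_i\|\qquad\text{for all }0\le i<j. \tag{8}$$

ii) If $\mu\ge0$ and $n\ge3$, Lemma 1 applies to matrices $K$ of norm arbitrarily close to $\mu$.

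iii) If $\mu<0$, then for every skew-symmetric $K_0\neq0$, Lemma 1 applies to $K=kK_0$ for all small $k>0$.

In particular, for $n\ge3$ and $\mu^+=\max\{\mu,0\}$,
$$\mu^+/800\le\kappa_{\rm P}(S)\le\mu^+ .$$
□

*Proof.* i) Once a residual vanishes, so do all later ones. We may thus assume $\Delta_t\ne0$ for $i<t\le j$. Apply Lemma 3 to the closed curve $x_i,x_{i+1},\dots,x_j,x_i$, with $\varepsilon=\frac14\min_{i<t\le j}\|\Delta_t\|$. Set $h=\max_\Sigma\Phi-\Phi\ge0$, and note that $80\kappa\le\mu/10$.

Let $x\in[x_{t-1},x_t]$ with $i<t\le j$, and let $y$ attain $\varrho=\varrho(x)$. Lemma 3 ii) gives $W(x,y)\le h(x)+\frac\mu{10}\varrho(\varrho+\varepsilon)$. Substituting in (5) and using $4\varrho\varepsilon\le\varrho^2+4\varepsilon^2$, we get
$$\mu^2\varrho^2\le8\mu h+40\sigma^2+\mu^2\varepsilon^2,\qquad\text{hence}\qquad\mu(\varrho+\varepsilon)\le3\sqrt{\mu h}+7\sigma+2\mu\varepsilon .$$
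By Lemma 3 i) and $\sigma\ge\mu\|\Delta_t\|$, the arclength derivative of $h$ along this edge satisfies
$$h'\ge\sigma-\tfrac\mu{10}(\varrho+\varepsilon)\ge\tfrac14\mu\|\Delta_t\|-\tfrac3{10}\sqrt{\mu h}.$$
Thus $h'\ge\mu\|\Delta_t\|/10$ wherever $h\le\mu\|\Delta_t\|^2/4$. Since $h(x_{t-1})\ge0$, it follows that
$$h(x)\ge\tfrac\mu{10}\|\Delta_t\|\,\|x-x_{t-1}\|\qquad\text{on }[x_{t-1},x_t].$$

So $h$ is positive on every half-open edge $(x_{t-1},x_t]$, and it must vanish somewhere on the closing segment $[x_j,x_i]$. On that segment $|h'|\le G_{\max}+\mu D/5$. Therefore
$$\tfrac\mu{10}\|\Delta_j\|^2\le h(x_j)\le(G_{\max}+\mu D/5)\|x_j-x_i\|,$$
which is (8). For any $\eta>0$, the iterates $x_j$ with $\|\Delta_j\|\ge\eta$ are then uniformly separated. As $\Omega$ is compact, there are finitely many of them.

ii) Fix $l\in(\mu,\ell]$. Choose a unit vector $v\in\operatorname{span}(e_1,e_3)$ with $v^\top Sv=-l$, and a number $k\in(\sqrt{l\mu},(l+\mu)/2)$. For $U=[v\ \ e_2]$ and $K=k(e_2v^\top-ve_2^\top)$,
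$$B=\begin{bmatrix}-l&-k\\k&\mu\end{bmatrix}.$$
This matrix has positive determinant, positive discriminant and trace in $[-\ell,0)$. Its eigenvalues therefore lie in $(-\ell,0)$. As $l\downarrow\mu$, we have $\|K\|=k\to\mu$.

iii) The planes on which $S$ is negative definite form a nonempty open set, and a nonzero alternating form cannot vanish on all of them. Choose $U$ with $U^\top SU\prec0$ and $U^\top K_0U\ne0$. The eigenvalues of $U^\top SU$ lie in $[-\ell,0)$, so those of $B$ lie in the required open disc for small $k$. ∎

The hypomonotonicity constant $\ell$ sets the size of the gain $c$, but it does not enter the bounds on $\kappa_{\rm P}$. This changes once the pseudo-gradients have to be estimated.

### B. Estimated pseudo-gradients

The function $\Phi$ depends on the trajectory. To control errors we look for a single function that works for all trajectories. For $\mu>0$, set
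$$\nu=\min\{\lambda_3,\ell\},\qquad m=\mu\sqrt{\nu/\ell}.$$

**Proposition 1.** Let $\mu>0$ and $\kappa\le m/12$. There is a function $V:\Omega\to\mathbb R$, with oscillation at most $4\sqrt{\ell/\mu}\,DG_{\max}$, such that for every admissible tuning and all errors
$$\|\Delta_t\|^2\le\frac{32\alpha}c\big(V(x_{t-1})-V(x_t)\big)+400\,\xi^2\|\epsilon_t\|^2. \tag{9}$$
□

*Proof.* Let $P=S+2\ell e_1e_1^\top\succeq\mu I$. The variational inequality on $\Omega$ with mapping $(P+K)x+q-f$ has a unique solution. By monotonicity, this solution is a $1$-Lipschitz function of $f$ from $\|\cdot\|_{P^{-1}}$ to $\|\cdot\|_P$.

Let $z(s)$ be the solution for $f=2\ell se_1$. Write $s_t=e_1^\top x_t$ and $z_t=z(s_t)$. By (3), $x_t$ is the solution for $f=2\ell s_te_1+r_t$. Hence
$$\|z(s)-z(s')\|_P\le2\sqrt\ell\,|s-s'|,\qquad\|x_t-z_t\|_P\le\|r_t\|_{P^{-1}}. \tag{10}$$
For $x$ of level $s$, define
$$V(x)=\int_0^sG(z(a))^\top z'(a)\,da+W(z(s),x).$$
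The oscillation bound follows from $\|z'\|\le2\sqrt{\ell/\mu}$ and $|W|\le DG_{\max}$.

Let $R=\nu I-(\nu-\mu)e_2e_2^\top$, so that $R\preceq P$ and $R\preceq\ell I$. The number $|v^\top Kw|$ is at most $\kappa$ times the area of the parallelogram spanned by $v$ and $w$. The map $R^{1/2}$ multiplies areas by at least $\sqrt{\mu\nu}$. Thus
$$|v^\top Kw|\le\vartheta\|v\|_R\|w\|_R,\qquad\vartheta:=\frac\kappa{\sqrt{\mu\nu}}\le\frac1{12}\sqrt{\frac\mu\ell}. \tag{11}$$

Write $\Delta=\Delta_t$, $w=x_t-z_t$ and $d=z_t-z_{t-1}$. Expanding with (1) gives $V(x_t)-V(x_{t-1})=W(x_{t-1},x_t)+E$, where
$$E=w^\top K(\Delta+d)+d^\top K\Delta+\int_{s_{t-1}}^{s_t}z'(a)^\top K(z(a)-z_{t-1})\,da .$$
By (10) and (11),
$$|E|\le\vartheta\big(3\sqrt\ell\,\|w\|_P\|\Delta\|+4\ell\|\Delta\|^2\big).$$

Let $H=H_{(1+\gamma)/2}$. Then $H_\gamma P^{-1}H_\gamma\preceq(2c/\mu)H$. Indeed, on $e_1$ the left side is at most $c^2/\ell$ and $H$ is at least $c/2$. On the other eigenvectors, $H_\gamma\preceq H$ and $(c+\gamma\lambda_i)/\lambda_i\le2c/\mu$. So (10) gives
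$$\alpha\sqrt\mu\,\|w\|_P\le\sqrt{2c}\,\|\Delta\|_H+\kappa\|\Delta\|+\gamma\|\epsilon_t\|.$$
Using (2) and $\kappa\le\ell/12$, we obtain
$$\alpha|E|\le\tfrac1{12}\big(6+\tfrac14+4\big)\|\Delta\|_H^2+\tfrac\gamma4\|\epsilon_t\|\|\Delta\|\le\tfrac78\|\Delta\|_H^2+\tfrac\gamma4\|\epsilon_t\|\|\Delta\|.$$
Adding (4) yields
$$\tfrac\alpha c\big(V(x_t)-V(x_{t-1})\big)\le-\tfrac1{16}\|\Delta\|^2+\tfrac54\xi\|\epsilon_t\|\|\Delta\|\le-\tfrac1{32}\|\Delta\|^2+\tfrac{25}2\xi^2\|\epsilon_t\|^2,$$
which is (9). ∎

Summing (9) bounds the average residual by $O(T^{-1/2})$ plus $20\xi$ times the root mean square error, with no dependence on the dimension.

We next show that the factor $\sqrt{\nu/\ell}$ cannot be removed. In the construction, the agents move quickly along a line and return slowly along a helix, on which $K$ supplies the energy they have dissipated. Errors are needed only to pass from one curve to the other.

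**Proposition 2.** Let $n\ge4$, $\mu>0$ and $\lambda_3\le\ell/120^2$. There is $K$ with $\|K\|=120m$ that has the following property. For every admissible tuning with $\xi>0$ there is $\rho>0$ such that, for every $M$, some $q$ and some polytope $\Omega$ admit a periodic run in which:

i) the period is at least $M$, and $\|\Delta_t\|\ge\rho$ for all $t$;

ii) $\|\epsilon_t\|\le1$ for all $t$, and $\epsilon_t=0$ in all but two rounds of each period. □

*Proof.* Here $\nu=\lambda_3$. For $\varphi\in\mathbb R$ and $\zeta\in\mathbb C$, write
$$[\varphi,\zeta]=\frac{2\varphi}{\sqrt\ell}(e_1+e_2)+\frac{\operatorname{Re}\zeta}{\sqrt{2\mu}}\,e_2+\frac{\operatorname{Im}\zeta}{\sqrt\nu}\,e_3 .$$
Set $\omega=60\sqrt{\mu/\ell}\le\frac12$, $f=e_2-e_1$ and $K=\omega\sqrt{2\mu\nu}\,(e_3f^\top-fe_3^\top)$. Then $\|K\|=120m$, and
$$[\varphi',\zeta']^\top K[\varphi,\zeta]=\omega\operatorname{Im}(\bar\zeta\zeta'),\qquad[\varphi,\zeta]^\top S[\varphi,\zeta]\le-3\varphi^2+|\zeta|^2. \tag{12}$$
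We attach a vector $r$ and a number $F$ to every point of a helix and of a line. Below, $\eta>0$ is small, and the constants in $O(\eta)$ depend only on $Q$ and the tuning.

*The helix.* At the point $z(\varphi)=[\varphi,2+e^{\mathrm i\varphi}]$, set
$$r=-\tfrac1\alpha(cI+\gamma Q)\big(z(\varphi)-z(\varphi+\eta)\big),\qquad F=-\omega(\varphi+2\sin\varphi)+\int_0^\varphi r^\top z' .$$
Both $r$ and $z'$ are $2\pi$-periodic in $\varphi$, and $r$ and its derivative are $O(\eta)$. Hence, for a constant $g=\omega+O(\eta)$, we have $F=-g\varphi-2\omega\sin\varphi+O(\eta)$ uniformly in $\varphi$.

*The line.* At the point $[\varphi,0]$, set
$$r=-\tfrac1\alpha(cI+\gamma Q)[\eta',0],\qquad F=7-g\varphi .$$
For $\eta'>0$, this $r$ is a negative multiple of $(c-\gamma\ell)e_1+(c+\gamma\mu)e_2$. We can therefore choose $\eta'$ so that $r^\top[\varphi,\zeta]=-g\varphi-g'\operatorname{Re}\zeta$. Then $g'\ge g\sqrt{\ell/(32\mu)}\ge10$ for small $\eta$.

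*Interpolation inequalities.* We claim that any two distinct points $x,x'$ on these curves satisfy
$$\mathcal G(x,x'):=F(x')-F(x)+x'^\top Kx-r(x)^\top(x'-x)-\tfrac12(x'-x)^\top S(x'-x)>0 .$$
Write $x=[\varphi,\zeta]$ and $x'=[\varphi+\psi,\zeta']$. We use (12) in each of four cases.

- If both points are on the line, $\mathcal G\ge\frac32\psi^2$.
- If both are on the helix, then $|\zeta'-\zeta|\le|\psi|$ and $|\psi-\sin\psi|\le\psi^2/2$. Hence
$$\mathcal G\ge-\omega(\psi-\sin\psi)-O(\eta)\psi^2+\psi^2\ge\big(\tfrac34-O(\eta)\big)\psi^2 .$$
- If $x$ is on the helix and $x'$ on the line, then $|\zeta|\le3$. Hence
$$\mathcal G\ge7-2\omega-|\psi|+\tfrac32\psi^2-\tfrac92-O(\eta)\ge\tfrac43-O(\eta).$$
- If $x$ is on the line and $x'$ on the helix, then $|\zeta'|^2=4\operatorname{Re}\zeta'-3$ and $\operatorname{Re}\zeta'\ge1$. Hence
$$\mathcal G\ge-7-2\omega+(g'-2)\operatorname{Re}\zeta'+\tfrac32-O(\eta)\ge\tfrac32-O(\eta).$$

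We now fix $\eta$ small enough for the claim to hold.

*The cycle.* For a large $L$, visit the points $[j\eta',0]$ for $j=0,\dots,\lfloor L/\eta'\rfloor$. Then visit $z(j\eta)$ for $j=\lfloor L/\eta\rfloor,\dots,0$, and repeat. Call this sequence $x_t$, and define the errors by
$$\gamma\epsilon_t=(cI+\gamma Q)(x_t-x_{t-1})+\alpha r(x_t).$$
They vanish except at the two changes of curve, where they are bounded independently of $L$. The step lengths have a positive lower bound independent of $L$.

*The polytope.* Let $\phi(x)=F(x)-\frac12x^\top Sx$. Lift each visited point to $X_t=x_t+\varepsilon\phi(x_t)e_4$. Let $\Omega$ be the convex hull of the lifted points, and let $q=e_4/\varepsilon$. For the lifted sequence, the vector $r_t$ in (3) equals $r(x_t)+O(\varepsilon)e_4$. Therefore
$$\begin{aligned}(X_k-X_t)^\top(G(X_t)-r_t)&=(x_k-x_t)^\top(Qx_t-r(x_t))+\phi(x_k)-\phi(x_t)+O(\varepsilon^2)\\&=\mathcal G(x_t,x_k)+O(\varepsilon^2).\end{aligned}$$
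There are finitely many pairs of visited points, so for small $\varepsilon$ this is positive whenever $X_k\ne X_t$. Thus $(X_t)$ satisfies (3), and its steps are no shorter than those of $(x_t)$.

Finally, scale $q$, $\Omega$ and the errors by a common factor, independent of $L$, so that $\|\epsilon_t\|\le1$. Taking $L$ large gives a period of at least $M$. ∎

**Theorem 2.** Let $n\ge4$. If $\mu\le0$, then $\kappa_{\rm I}(S)=0$. If $\mu>0$, then
$$m/12\le\kappa_{\rm I}(S)\le\min\{\mu,120m\}.$$
□

*Proof.* The runs in Lemma 1 have no errors and residuals bounded away from zero, so they violate (I). Theorem 1 ii) and iii) hence give $\kappa_{\rm I}(S)\le\mu^+$.

Let $\mu>0$. The lower bound follows from Proposition 1. If $\lambda_3>\ell/120^2$, then $\mu<120m$ and we are done. Otherwise, Proposition 2 gives, for one matrix $Q$ and every $M$, runs with average residual at least $\rho$ and root mean square error at most $\sqrt{2/M}$. This contradicts (I). ∎

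**Remark 1.** In Proposition 2 the polytope and $q$ depend on $M$. What fails is an error bound that is uniform over the constraints, which is the kind of bound that symmetry provides. No choice of $\xi>0$ restores it. With $\xi=0$ the estimates are not used at all, and Theorem 1 applies. □

## V. Illustrative examples

*A coordination game.* Take $N\ge4$ scalar agents and
$$S=I-\frac\beta N\mathbf 1\mathbf 1^\top,\qquad2<\beta<N .$$
Each cost is strictly convex in the agent's own variable, and $\beta$ measures the reward for following the crowd. Here $\ell=\beta-1$ and $\lambda_2=\lambda_3=1$.

With exact pseudo-gradients, every asymmetry with $\|K\|\le1/800$ is tolerated, for all $\beta$, $N$ and constraints. With estimated ones, the margin is of order $(\beta-1)^{-1/2}$. For large $\beta$ there are therefore game matrices that satisfy (P) for every admissible tuning, but violate (I) whenever $\xi>0$.

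These games need not satisfy any weak Minty condition. Take $q=0$, $\Omega=[-1,1]^N$ and $\|K\mathbf 1\|_\infty<\beta-1$. At both points $x=\pm\mathbf 1$, the sum of $G(x)$ and the normal cone contains a neighbourhood of $0$. One of these points differs from any candidate $x^\star$. There, the inequality $r^\top(x-x^\star)\ge-\rho\|r\|^2$ fails for $r=-\tau(x-x^\star)$ with small $\tau>0$, whatever $\rho$ is.

*Two negative eigenvalues.* Take two scalar agents, identify $\mathbb R^2$ with $\mathbb C$, and let $G(x)=(-1+\mathrm ik)x$ with $0<k<1$. Let $\Omega$ be a regular $p$-gon centered at $0$.

At a boundary point $x$, every outer normal makes an angle of at most $\pi/p$ with $x$, while $-G(x)$ makes the angle $\arctan k$. If $p>\pi/\arctan k$, the origin is thus the only v-GNE. By the proof of Lemma 1, no other initial point leads to it. About $\pi/k$ shared constraints are therefore enough to defeat the scheme at asymmetry $k$.

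## VI. Conclusion

When $\lambda_1+\lambda_2<0$, the symmetry assumption behind personalized incentives can be relaxed, uniformly over the constraints, exactly when $\lambda_2>0$. The tolerated asymmetry is then of order $\lambda_2$ with exact pseudo-gradients. Estimating them reduces it by the factor $\min\{1,\sqrt{\lambda_3/|\lambda_1|}\}$.

We have determined the positive margins only up to absolute constants, which we did not optimize. In particular, we leave open whether $\kappa_{\rm P}(S)=\lambda_2$.
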